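# Square Root Control Overhead for Energy Optimal Routing in Well Mixed Mobile Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Energy optimal backpressure algorithms must find the commodity of largest differential backlog on every link. With $K$ commodities, two mobile nodes that meet do this by exchanging $K$ queue lengths. We show that about $\sqrt K$ numbers suffice on average if mobility is well mixed and each node changes a bounded number of queues per slot. Our algorithm reproduces every backpressure decision exactly, so data transmission energy and delay are unchanged. For $N\ge K$ nodes placed independently and near uniformly in $\Theta(N)$ cells every slot, it sends $O(\sqrt{K\log N})$ words per node per slot. For arbitrary i.i.d. contacts of bounded degree, it sends $O(N^{1/4}\sqrt{K\log N})$ words. We then prove a converse for a family of well mixed networks with $N\gg K^2$. Every algorithm with $o(\sqrt N)$ bits of memory per node and $o(\sqrt K)$ control bits per contact loses almost all traffic, or pays an arbitrarily large factor in power, on some network of the family. For $N=2K^4$, the bounds agree up to logarithmic factors.**

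***Index Terms*— Backpressure Routing, Mobile Networks, Protocol Information, Communication Complexity, Distributed Algorithms**

## I. Introduction

Backpressure routing stabilizes a network without knowledge of its topology or traffic [2]. Neely [1] showed that it can also bring average power arbitrarily close to the minimum (the EECA algorithm), or nearly maximize throughput under average power constraints (the ECCA algorithm). In both algorithms, each link carries the commodity whose backlog at the transmitter most exceeds its backlog at the receiver.

In a static network this commodity is cheap to find, because neighbors can report their few queue changes every slot. Under mobility, new neighbors know nothing of each other's queues. Section VI-B of [1] describes two options. The nodes can exchange all their queue lengths, which takes $O(N)$ numbers when every node is a destination. Or they can use old estimates and accept a larger delay. A linear cost appears hard to avoid, since finding the largest entry of a difference of two $K$-vectors contains the set disjointness problem, which takes $\Omega(K)$ bits in the worst case [3].

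In this paper we ask how much control information is really needed. We consider $N$ mobile nodes and $K\le N$ commodities, with a bounded number of queue changes per node per slot, and obtain three results.

1) *Well mixed mobility.* Suppose that $\tau$ slots suffice for information to reach all nodes, and for the meeting probability of any given pair to fall to $O(1/N)$. Then backpressure can be implemented exactly with an average of $O(\sqrt{\tau K})$ words per node per slot (Theorem 1). For the i.i.d. mobility model of [1] with $\Theta(N)$ cells, this replaces $O(N)$ by $O(\sqrt{N\log N})$ with no increase in delay.

2) *Arbitrary i.i.d. mobility.* For every i.i.d. contact process of bounded degree, however heterogeneous or poorly connected, $O(N^{1/4}\sqrt{K\log N})$ words suffice (Theorem 2). This is sublinear when $K=N$.

3) *A converse.* On a family of well mixed networks with $N\gg K^2$, every algorithm with $o(\sqrt N)$ bits of memory per node needs $\Omega(\sqrt K)$ control bits per contact to come within a constant factor of optimal throughput or power (Theorem 3). The algorithm need not use backpressure, and a planner who knows the whole network may rewrite all memories every slot.

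The algorithm of Theorem 1 stores $O(K^{3/2})$ words per node, so the converse shows it is nearly optimal only when $N$ is larger than about $K^3$. We do not prove optimality when $K$ is comparable to $N$.

Previous work reduces the overhead of backpressure by changing the queueing structure, using clusters and gateways [4] [5] or per-neighbor queues [6]. Two-hop relaying avoids backlog exchange when nodes and traffic are statistically symmetric [7] [8]. Lower bounds on protocol information begin with Gallager [9], and overhead is identified in [10] as a main obstacle to an information theory of mobile networks. Tradeoffs between memory, messages, and delay are known for load balancing [11]. We know of no earlier sublinear exact implementation of backpressure under mobility, and no earlier converse that is polynomial in the number of commodities.

The closest mathematical work concerns two parties with independent inputs. Babai, Frankl, and Simon showed that set disjointness then has complexity about $\sqrt K$ [12], with refinements in [13] [14]. Our problem differs in two ways. The algorithm must find an exact maximum for vectors whose distribution is unknown and changes every slot. The converse must handle nodes whose memories are correlated by an unlimited history.

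Our search combines landmark bounds, as used for shortest paths [15], with a threshold stopping rule [16] and a sampling argument of the type in [17]. Landmark records spread by standard epidemic updates [18], and Section IV uses the partitioning idea of [19] [20]. The converse uses decoupling by conditioning on a random sample [21] and the information method of [22] [23]. A related $\sqrt K$ bound that tolerates weak correlation is given in [24] for data structures.

The next section gives an example. Sections III and IV treat well mixed and arbitrary i.i.d. mobility, and Section V proves the converse.

## II. A Simple Example

Node $a$ meets node $b$ in a network with six commodities. Both already know the backlogs of two other nodes, called *landmarks*.

| Commodity | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Backlog of $a$ | 6 | 9 | 5 | 9 | 7 | 2 |
| Backlog of $b$ | 5 | 9 | 2 | 8 | 7 | 4 |
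| Landmark 1 | 7 | 11 | 1 | 3 | 8 | 2 |
| Landmark 2 | 1 | 4 | 2 | 9 | 6 | 1 |
| Lower bound on backlog of $b$ | 5 | 9 | 1 | 8 | 6 | 0 |
| Upper bound on differential | 1 | 0 | 4 | 1 | 1 | 2 |

Node $b$ announces the largest differential backlog from each landmark to itself. These values are 2 and 1. Node $a$ infers that every queue of $b$ is at least that of landmark 1 minus 2, and at least that of landmark 2 minus 1. This gives the last two rows.

Node $a$ now asks about commodity 3 and learns that its differential is 3. This exceeds every other upper bound, so the search ends.

In general, each landmark vector is shifted until it touches the vector of $b$ from below. Imagine shifting the vector of $a$ in the same way. A commodity needs to be examined only if the shifted vector of $a$ lies above all shifted landmarks in that coordinate. If $a$ and $m$ landmarks are drawn from the same population, symmetry bounds the probability of this by $1/(m+1)$. The cost is thus about $m+K/m$, which is smallest at $m=\sqrt K$.

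## III. Well Mixed Networks

### A. Network Model

There are $N$ mobile nodes and $K$ commodities, with $4\le K\le N$. The destination of a commodity is either a mobile node or a fixed *sink*. A sink accepts only its own commodity and sends nothing, so links to sinks need no backlog exchange.

Let $G(t)$ be the undirected graph of contacts between mobile nodes in slot $t$. Nodes in contact can exchange several rounds of error-free control messages before sending data. As in [1], control messages use a separate channel.

Each node $n$ holds integer vectors $(x_n^c(t))$ and $(y_n^c(t))$, indexed by commodity. For every ordered pair $(a,b)$ in contact, the routing algorithm needs

$$W_{ab}(t)=\max_c\,[x_a^c(t)-y_b^c(t)] \tag{1}$$

and the maximizing commodity, with ties resolved toward the largest index. For multi-hop EECA, both vectors equal the backlog vector $(U_n^c(t))$. For multi-hop ECCA, a constant is added to $y_n^c(t)$ unless $n$ is the destination of $c$. Replacing $x_n^c$ by $Kx_n^c+c$ and $y_n^c$ by $Ky_n^c$, we may assume that the $K$ differences in (1) are always distinct.

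We assume that each node changes the entries of at most $\nu$ commodities per slot, where $\nu\ge1$ is an integer. In the cell partitioned model of [1], a node transmits on one link and receives on at most nine, so $\nu$ is constant if packet arrivals are bounded. Traffic need not be stationary.

A *word* holds a node index, a commodity index, or a vector entry. When buffers are bounded by $U_{max}$, as under ECCA, a word has $O(\log(NU_{max}))$ bits. The *overhead* is the $\limsup$ time average of the expected number of words sent per slot to compute (1), divided by $N$. Other signaling, such as electing a transmitter in each cell, is unaffected and is not counted.

Let $H(t)$ be the network history through the start of slot $t$, including $G(t)$ and the current vectors.

*Definition 1:* The network is $(\kappa,\tau)$-*well mixed*, for $\kappa\ge1$ and an integer $\tau\ge1$, if for all $t$:

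(i) $\Pr[\{a,b\}\in G(s)\mid H(t)]\le\kappa/N$ for all pairs $a\ne b$ and all $s\ge t+\tau$.

(ii) With probability at least $1-N^{-2}$, every node can reach every other node during slots $t,\ldots,t+\tau-1$ by a sequence of contacts in increasing slots.

### B. A Landmark Algorithm

Divide time into frames of $\tau$ slots. During each frame, let $\bar x_n$ and $\bar y_n$ denote the vectors of node $n$ at the start of the *previous* frame. We call them *snapshots*. In the first frame, nodes simply exchange full vectors.

The algorithm has a real parameter $m\in[1,N]$ and an integer parameter $r\in[1,K]$. Each node independently becomes a landmark with probability $m/N$, using a coin that is independent of traffic, channels, and mobility. Let $\mathcal L$ be the set of landmarks.

*Dissemination:* Group frames into epochs of $K$ frames. At the start of frame $v\in\{1,\ldots,K\}$ of an epoch, each landmark issues version $v$ of a record containing its current $x$ vector. Each entry is stamped with the latest version in which it changed, and all entries of version 1 have stamp 1.

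Nodes in contact compare version numbers. If a neighbor has a newer version of a record, a node obtains the entries stamped after its own version from one neighbor with the newest version. At the end of a frame, each node sets aside copies of the records issued in that frame for use in the next frame. At the end of an epoch, all other records are erased.

For a fixed receiver $b$ and any node $j$, define $D_j^c=\bar x_j^c-\bar y_b^c$. Let $\mathcal T_j$ be the set of $r$ commodities with the largest $D_j^c$, and let $\theta_j$ be the smallest of these $r$ values. Define

$$\ell_j^c=\begin{cases}\bar x_j^c-\theta_j&\text{if }c\notin\mathcal T_j,\\ -\infty&\text{if }c\in\mathcal T_j.\end{cases}\tag{2}$$

Since $D_j^c<\theta_j$ outside $\mathcal T_j$, we always have $\ell_j^c<\bar y_b^c$.

*Landmark Backlog Search Algorithm (LBSA):* Every ordered pair $(a,b)$ in contact does the following.

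1) *Bounding:* The nodes determine the set $\mathcal M$ of landmarks whose snapshots they both hold. Node $b$ sends $(\mathcal T_j,\theta_j)$ for each $j\in\mathcal M$. Node $a$ computes
$$\hat D^c=\bar x_a^c-\max_{j\in\mathcal M}\ell_j^c,$$
where an empty maximum is $-\infty$.

2) *Search:* Node $a$ queries the values $\bar y_b^c$ in decreasing order of $\hat D^c$. It stops when it has $r$ queried commodities whose values $D_a^c$ are at least as large as every unqueried bound $\hat D^{c'}$. It keeps the $r$ best commodities found.

3) *Correction:* The nodes exchange the commodities whose entries changed at either node since the snapshot. Node $b$ reports its current entries for these and for the $r$ commodities kept in Step 2. Node $a$ maximizes (1) over the reported commodities.

*Theorem 1:* Suppose the network is $(\kappa,\tau)$-well mixed.

(a) With $r=4\nu\tau+1\le K$ and $m=\sqrt{K/r}$, LBSA computes (1) and its maximizer exactly at every contact. Its overhead is

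$$O\big(\kappa\sqrt{\nu\tau K}\big).\tag{3}$$

(b) With $r=1$, $m=\sqrt K$, and Step 3 omitted, LBSA computes (1) and its maximizer exactly for the snapshots, which are less than $2\tau$ slots old. Its overhead is $O((\kappa+\nu)\sqrt K)$, regardless of $\tau$.

In both cases the expected memory of a node is $O(K^{3/2})$ words at all times. All implied constants are absolute.

If $4\nu\tau+1>K$, a full exchange already satisfies (3). Under part (a), queues and power allocations follow the same sample path as with a full exchange. Thus every energy, throughput, and delay guarantee for EECA or ECCA holds with the same constants. Part (b) is intended for slow mobility, where the delay bounds in Section VI-A of [1] already grow with the mixing time.

*Corollary 1:* Let nodes move independently among $C=\Theta(N)$ cells of a grid, with contacts between nodes in the same or adjacent cells. Suppose that, given the history, a node is in each cell $t_0$ or more slots later with probability between $1/(\chi C)$ and $\chi/C$. If $\chi$ and $\nu$ are constants, then EECA and ECCA can be implemented exactly with overhead $O(\sqrt{t_0K\log N})$.

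For i.i.d. mobility $t_0=1$. For Markov mobility, $t_0$ is a mixing time of the individual nodes. The corollary is proved in Appendix A.

### C. Performance Analysis

We first bound the length of the search.

*Lemma 1:* Step 2 returns $\mathcal T_a$, and its number of queries is at most

$$r+\big|\{c:\ \ell_a^c>\ell_j^c\text{ for all }j\in\mathcal M\}\big|.$$

If $r=4\nu\tau+1$, then Step 3 returns the maximizer of (1).

*Proof:* By (2), $\hat D^c>D_a^c$ for every $c$. When the search stops, each unqueried commodity is therefore worse than $r$ queried ones. Hence the output is $\mathcal T_a$.

Let $\mathcal E=\{c:\hat D^c>\theta_a\}$. This set contains $\mathcal T_a$, and its elements are queried first. Once they have all been queried, the stopping condition holds. For $c\in\mathcal E\setminus\mathcal T_a$, we have $\ell_a^c=\bar x_a^c-\theta_a>\ell_j^c$ for all $j\in\mathcal M$. This proves the bound on queries.

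At most $4\nu\tau=r-1$ commodities have changed at $a$ or $b$ since the snapshot. So some element of $\mathcal T_a$ is unchanged, and it is still better than every unchanged commodity outside $\mathcal T_a$. The maximizer is thus among those reported in Step 3. □

For a set of nodes $\mathcal N$ containing $a$, define

$$Z_{ab}(\mathcal N)=\big|\{c:\ \ell_a^c>\ell_j^c\text{ for all }j\in\mathcal L\cap\mathcal N\}\big|.$$

If $\mathcal M\supseteq\mathcal L\cap\mathcal N$, the search makes at most $r+Z_{ab}(\mathcal N)$ queries.

*Lemma 2:* For any fixed snapshots, receiver $b$, and set $\mathcal N$,

$$\sum_{a\in\mathcal N}\mathbb E\{Z_{ab}(\mathcal N)\}\le KN/m,$$

where the expectation is over $\mathcal L$.

*Proof:* Fix $c$ and list the nodes $j\in\mathcal N$ in nonincreasing order of $\ell_j^c$. If $c$ is counted in $Z_{ab}(\mathcal N)$, then neither $a$ nor any node before it is a landmark. For the $i$th node this has probability $(1-m/N)^i$. These probabilities sum to at most $N/m$. Summing over $c$ gives the result. □

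*Lemma 3:* Averaged over an epoch, a node receives at most $(\nu+1)|\mathcal L|$ record entries per slot. If landmark $j$ can reach node $n$ during a frame, then $n$ holds the snapshot of $j$ throughout the next frame.

*Proof:* A node only receives entries stamped after its own version, and its version never decreases within an epoch. It therefore receives each triple (landmark, commodity, stamp) at most once. An epoch has $K\tau$ slots and at most $K+\nu K\tau$ triples per landmark. The second claim follows by induction along the sequence of contacts. □

*Proof of Theorem 1:* Exactness follows from Lemma 1. In particular, the output of LBSA does not depend on $\mathcal L$. By induction over slots, the entire network trajectory is independent of $\mathcal L$. We may therefore apply Lemma 2 conditionally on the snapshots.

Consider a slot after the first frame and a receiver $b$. By condition (i), $b$ has at most $\kappa$ contacts in expectation. Apart from queries and record entries, a contact costs $O(r(|\mathcal L|+1))$ words. These costs total $O(\kappa rm)$ in expectation.

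Suppose the event in condition (ii) occurred in the previous frame. Then $\mathcal M=\mathcal L$ by Lemma 3, and the pair $(a,b)$ makes at most $r+Z_{ab}(\mathcal N)$ queries, where $\mathcal N$ is the set of all nodes. The snapshots are at least $\tau$ slots old, so condition (i) and Lemma 2 give

$$\mathbb E\Big\{\sum_a 1_{\{a,b\}\in G(t)}\,Z_{ab}(\mathcal N)\Big\}\le\frac{\kappa}{N}\cdot\frac{KN}{m}=\frac{\kappa K}{m}.$$

The complementary event adds at most $N^{-2}\cdot NK\le1$ expected queries. Including the record entries of Lemma 3, the overhead is

$$O(\kappa rm+\kappa K/m+\nu m).$$

Substituting the parameters proves both bounds. Each node stores $O(K(|\mathcal L|+1))$ words, and $m\le\sqrt K$. □

## IV. Arbitrary I.I.D. Mobility

Here we remove both conditions of Definition 1. We assume only that the graphs $G(t)$ are identically distributed, that $G(t)$ is independent of $H(t-1)$, and that all degrees are at most $\Delta$. Edges within a slot may be arbitrarily correlated.

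Pairs that meet often should simply report their changes. The following rule achieves this without knowing which pairs they are.

*Caching rule:* For each ordered pair $(a,b)$, node $a$ keeps a copy of $y_b$. Let $e$ be the number of commodities that have changed at $b$ since the copy was last refreshed, with $e=K$ initially. Node $b$ announces $e$ at each contact. Let $q$ be the number of queries the pair has made since that refresh. Before each query, the nodes check whether $q=e$. If so, they abandon the search, refresh the copy with $O(e)$ words, compute (1) from it, and reset $q$ and $e$ to zero.

*Theorem 2:* Under these assumptions, (1) and its maximizer can be computed exactly at every contact with overhead

$$O\big(N^{1/4}\sqrt{K\log N}\big)$$

and $O(NK)$ words of memory per node. The algorithm uses only $N,K,\Delta,\nu$, and the implied constants depend only on $\Delta$ and $\nu$.

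*Proof:* Define

$$\Phi=N^{1/4}\sqrt{K\ln N},\qquad m=\frac{\sqrt N}{\ln N},\qquad \tau=\Big\lceil\frac{10\Delta^2\Phi}{m}\Big\rceil,\qquad r=4\nu\tau+1.$$

If $K\le\Phi$, use a full exchange. Otherwise $\Phi>\sqrt N\ln N\ge m\ge1$, so $rm=O(\Phi)$. If $r>K$, a full exchange again costs $O(\Phi)$.

In the remaining case, run LBSA with the caching rule. Its output is exact, so the trajectory is independent of $\mathcal L$. All costs other than queries and refreshes are $O(\Delta rm+\nu m)=O(\Phi)$ per node per slot. A refresh occurs only when $q=e$, so refreshes cost at most a constant times the number of queries. It remains to count queries.

Let $\pi_{ab}$ be the probability that $a$ and $b$ are in contact, and let $\phi=\sqrt N/\Phi$. For the analysis only, partition the nodes as follows. Start with one part. Whenever a part has a cut whose $\pi$-weight is less than $\phi$ times the size of its smaller side, split it along that cut and charge $\phi$ to each node on the smaller side. A node is charged at most $\log_2N$ times. Hence the total weight between final parts is at most $\phi N\log_2N$.

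We have $\phi\tau/(2\Delta^2)\ge5\ln N$. By Lemma 5 of Appendix A, with probability at least $1-N^{-2}$, every node reaches all nodes of its own part within a given frame. Now consider three kinds of ordered pairs.

*Pairs with $\pi_{ab}>1/\Phi$.* Each receiver has at most $\Delta\Phi$ such partners. Since $q\le e$ at all times, each pair makes at most $K+\nu t$ queries in $t$ slots. These pairs contribute $O(\Phi)$ to the overhead.

*Pairs in different parts.* A search makes at most $K$ queries. These pairs contribute at most $2K\phi\log_2N=O(\Phi)$.

*All other pairs.* Fix $b$ and let $\mathcal N$ be its part. By Lemmas 1–3, the expected number of queries per slot is at most

$$\Delta r+\frac1\Phi\cdot\frac{KN}{m}+\frac{\Delta K}{N^2}=O(\Phi).$$

Adding the three contributions proves the theorem. □

## V. Minimum Overhead

A different algorithm might avoid (1) altogether, for example by learning routes over a long period. We now show that this cannot beat the square root unless memory grows polynomially with the number of nodes.

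### A. A Family of Networks

There are $n$ *sources*, $n$ *relays*, and $K$ sinks, so $N=2n$. Every slot, sources are paired with relays by an independent uniform perfect matching. A source can send one packet to its current relay with unit power. Data cannot go from a relay to a source, but control messages go both ways. Packets are forwarded without coding, and the network starts empty.

Source $a$ has a set $A_a$ of commodities, and relay $b$ has a set $B_b$. In each slot, relay $b$ can also deliver one packet with unit power to a sink in $B_b$. Source $a$ receives at most one new packet per slot, i.i.d. over slots, with commodity $c$ arriving at rate

$$\lambda_a^c=\frac1{2n}\big|\{b:\ c\text{ is the smallest element of }A_a\cap B_b\}\big|.$$

A source may also send a packet directly to its sink with power $\Gamma$. The value $\Gamma=\infty$ means that direct transmission is impossible.

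Let $\lambda=\frac1n\sum_{a,c}\lambda_a^c$ be the load per source. Serving the smallest element of $A_a\cap B_b$ at each contact gives every source queue twice its arrival rate. Thus all traffic can be carried with average power at most $2\lambda$ per source. Appendix A shows that these networks are $(2,O(\log n))$-well mixed.

A *random network* of the family puts each commodity in each of the $2n$ sets independently with probability $1/\sqrt K$. Then

$$\mathbb E\{\lambda\}=\tfrac12\big[1-(1-1/K)^K\big]>0.3.\tag{4}$$

### B. The Lower Bound

An algorithm may depend on $n,K,\Gamma$, the slot number, and private and shared random bits. Each node knows its own identity and set, and the identity of its partner. Everything else it uses, including its queue lengths, is called its *state*.

In each slot, partners run an interactive binary protocol with prefix-free transcripts, after which the source chooses a packet. Between slots, states may be rewritten in any way that does not anticipate future matchings.

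The algorithm has *memory* $S$ if, on every network of the family and in every slot, each state has expected length at most $S$ bits under a fixed prefix code. It *uses $k$ bits per contact* if, on every network of the family, the $\limsup$ average of the expected transcript length over contacts is at most $k$. Define the *relay throughput* $\mu$ as the $\liminf$ time average of the expected number of packets delivered by relays per slot, divided by $n$.

*Theorem 3:* Suppose an algorithm has memory $S\ge K$ and uses $k$ bits per contact. Then, on the random network,

$$\mathbb E\{\mu\}\le 11\,\frac{k+\log_2K}{\sqrt K}+56\Big(\frac{S^2}{n}\Big)^{1/3}.\tag{5}$$

Let $\delta$ denote the right hand side of (5). By (4), on some network the relays deliver at most a fraction $\delta/0.3$ of the traffic. If $\Gamma=\infty$, the rest is not delivered.

Now suppose that $\Gamma$ is finite, $\delta\le0.15$, and the algorithm delivers all traffic on every network. Its $\limsup$ average power per source then has mean at least $\Gamma\,\mathbb E\{\lambda\}/2$. On some network it therefore spends at least $\Gamma/4$ times the minimum power, where $\Gamma$ can be arbitrarily large.

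*Corollary 2:* (Square Root Law) Let $n=K^4$ and $\Gamma=\infty$, and fix $0<\epsilon\le0.1$. Consider algorithms with memory $o(K^2)$ that achieve $\mu\ge\lambda-\epsilon$ on every network of the family. Each such algorithm uses $\Omega(\sqrt K)$ bits per contact, and one of them uses $O(\sqrt K\log^{3/2}K)$.

*Proof:* The lower bound follows from (4) and (5).

For the upper bound, let relays forward each packet in the next slot. The sources then form a single-hop system with one queue per pair $(a,c)$, which can be served when $c$ belongs to the set of the current relay. Run ECCA with unit weights, unit power limits, and parameter $V$. By Theorem 3 of [1], queues never exceed $V/2+1$, and throughput per source is within $O(1/V)$ of the optimum $\lambda$. Choose $V=O(1/\epsilon)$.

The algorithm needs the longest queue of $a$ among the commodities in $B_b$. This is (1) with $x_a^c=U_a^c$, with $y_b^c=0$ for $c\in B_b$, and with $y_b^c$ larger than the buffer size otherwise. Here $\nu=2$ and words have $O(\log K)$ bits. Theorem 1(a) gives the stated cost with memory $O(K^{3/2}\log K)$. □

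Some restriction on memory is necessary. With $O(n\log K)$ bits, a source can store the correct commodity for every relay.

### C. Proof of the Lower Bound

We measure information in nats. The following lemma, proved in Appendix B, says that locating a common element requires either much information about the sets or dependence between them.

*Lemma 4:* Let $A$ and $B$ be independent subsets of $\{1,\ldots,K\}$, each containing every element independently with probability $1/\sqrt K$, where $K\ge4$. Let $T$ be any random variable and $c^*$ a function of $T$. Define $J=I(A;T)+I(B;T)$ and $\eta=\sqrt K\,I(A;B\mid T)$. Then

$$\Pr[c^*\in A\cap B]\le\frac8K+\frac{6J}{\sqrt K}+23\sqrt\eta.$$

*Proof of Theorem 3:* Fix a slot $t$, and let $\xi$ be the collection of all random bits of the algorithm. Let $X_a$ consist of $A_a$ and the state of source $a$. Define $Y_b$ likewise for relay $b$. Each of these variables has entropy at most $(S+K)\ln2\le h$, where $h=2S$.

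Choose a source $a$ uniformly and let $b$ be its partner. The pair $(a,b)$ is uniform and independent of $\xi$, the sets, and the states. Let $c^*$ be the commodity that $a$ sends to $b$, with $c^*=1$ if it sends nothing. Let $\Pi$ be the transcript followed by $c^*$. If $k_t$ is the expected transcript length, then

$$H(\Pi\mid a,b,\xi)\le(k_t+\log_2K)\ln2.\tag{6}$$

The states of the partners may be strongly correlated. We weaken this correlation by revealing the states of a few other nodes. Let $a_1,\ldots,a_M$ be independent uniform source indices, and define

$$\Omega_j=(\xi,a_1,X_{a_1},\ldots,a_j,X_{a_j}).$$

For each fixed relay $b'$, the chain rule gives

$$\sum_{j=0}^{M-1}I(Y_{b'};X_{a_{j+1}}\mid a_{j+1},\Omega_j)\le H(Y_{b'})\le h.$$

Averaging over $b'$, there is an index $j<M$ such that $\Omega=\Omega_j$ satisfies

$$I(X_a;Y_b\mid a,b,\Omega)\le h/M.\tag{7}$$

This sample reveals little about a typical set. The $2n$ sets are mutually independent, and are independent of $\xi$ and of the sampled indices. Hence

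$$\sum_{a'}I(A_{a'};\Omega)+\sum_{b'}I(B_{b'};\Omega)\le I(A_1,\ldots,A_n,B_1,\ldots,B_n;\Omega)\le Mh.\tag{8}$$

Next, the conversation cannot increase the dependence in (7). To see this, condition on $(a,b,\Omega)$. Then $\Pi$ is a function of $(X_a,Y_b)$, and each of its symbols is determined by the earlier symbols and the variable of the node that sends it. The chain rule gives $H(\Pi\mid X_a)+H(\Pi\mid Y_b)\le H(\Pi)$, so

$$I(X_a;Y_b)-I(X_a;Y_b\mid\Pi)=H(\Pi)-H(\Pi\mid X_a)-H(\Pi\mid Y_b)\ge0.$$

Apply Lemma 4 with $A=A_a$, $B=B_b$, and $T=(a,b,\Omega,\Pi)$. By (6)–(8),

$$\eta\le\frac{\sqrt K\,h}{M},\qquad J\le\frac{Mh}{n}+2(k_t+\log_2K)\ln2.$$

Let $\sigma=(h^2/n)^{1/3}$. We may assume $\sigma\le1$, since otherwise (5) is trivial. Choose $M=\lceil\sqrt K\,h/\sigma^2\rceil$. Then $\sqrt\eta\le\sigma$ and $Mh/(n\sqrt K)\le2\sigma$. Thus

$$\begin{aligned}\Pr[c^*\in A_a\cap B_b]&\le\frac8K+12\ln2\,\frac{k_t+\log_2K}{\sqrt K}+35\sigma\\&\le11\,\frac{k_t+\log_2K}{\sqrt K}+56\Big(\frac{S^2}{n}\Big)^{1/3}.\end{aligned}\tag{9}$$

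Every packet delivered by a relay crossed a contact $(a,b)$ at which its commodity belonged to $A_a\cap B_b$. The family is finite, so the $\limsup$ time average of $k_t$ is at most $k$. Averaging (9) over time and applying Fatou's lemma gives (5). □

## VI. Conclusions

Mobile nodes need not choose between exchanging all their backlogs and accepting a larger delay. In well mixed networks with bounded queue changes, a small set of landmarks lets them make exactly the backpressure decisions with about $\sqrt{\tau K}$ words per slot. When $\tau$ is logarithmic and the population is a sufficiently large polynomial in $K$, no algorithm with $o(\sqrt N)$ memory can improve this by more than logarithmic factors in the worst case.

Our bounds concern average overhead, and LBSA uses more memory, computation, and rounds of interaction than a full exchange. Three questions remain open: the optimal overhead of exact backpressure when $K$ is comparable to $N$, the optimal exponent for arbitrary i.i.d. mobility, and whether Theorem 3 extends to memory between $\sqrt N$ and $N$.

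## Appendix A — Spreading of Information

*Lemma 5:* Let $\mathcal N$ be a set of $w$ nodes with symmetric weights $\pi_{ab}$, such that every cut has weight at least $\phi$ times the size of its smaller side. Let $G_1,G_2,\ldots$ be random graphs of degree at most $\Delta$. Suppose that, given the earlier graphs, each pair $\{a,b\}$ is an edge with probability at least $\pi_{ab}$. Then the probability that some node of $\mathcal N$ fails to reach another within $i$ steps is at most $w^3e^{-\phi i/(2\Delta^2)}$.

*Proof:* Fix a starting node. Suppose that it has reached $s$ nodes by paths inside $\mathcal N$, and reaches $g$ more in the next step. Then $g\le\Delta s$. Also, $g$ is at least $1/\Delta$ times the number of edges from reached to unreached nodes. Its conditional mean is therefore at least $\phi s(w-s)/(w\Delta)$.

The function $\Psi=w/s-1$ decreases by

$$\frac{wg}{s(s+g)}\ge\frac{wg}{2\Delta s^2},$$

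which has conditional mean at least $\phi\Psi/(2\Delta^2)$. After $i$ steps, $\mathbb E\{\Psi\}\le we^{-\phi i/(2\Delta^2)}$. Since $\Psi\ge1/w$ whenever $s<w$, Markov's inequality and a union bound over starting nodes complete the proof. □

*Proof of Corollary 1:* We may assume that $N$ is large. For $\tau\ge t_0$, condition (i) holds with $\kappa=\max[1,9\chi N/C]$.

For condition (ii), observe the network every $t_0$ slots and retain only pairs that are alone together in a cell. These pairs form a matching. Given the past, each pair appears with probability at least

$$C(\chi C)^{-2}(1-\chi/C)^N=\Omega(1/N).$$

Lemma 5 applies with $\Delta=1$ and $\phi=\Omega(1)$, giving $\tau=O(t_0\log N)$. Now use (3). □

For the networks of Section V, each source and relay meet with probability $1/n$, so $\kappa=2$. A set of $i$ sources and $j$ relays with $i+j\le n$ has cut weight $i+j-2ij/n\ge(i+j)/2$. Lemma 5 gives $\tau=O(\log n)$.

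## Appendix B — Proof of Lemma 4

We may assume $\eta\le1$. Let $p=1/\sqrt K$ and $\iota=I(A;B\mid T)=p\eta$. Let $P$ be the joint law of $(A,B,T)$. Let $P'$ have the same marginals on $(A,T)$ and $(B,T)$, but with $A$ and $B$ independent given $T$. Write $\mathbb E'$ for expectation under $P'$.

The divergence of $P$ from $P'$ is $\iota$, and divergence is at least the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. For $0\le f\le f_{max}$, the triangle inequality in $L^2$ therefore gives

$$\big|\sqrt{\mathbb E\{f\}}-\sqrt{\mathbb E'\{f\}}\big|\le\sqrt{f_{max}\,\iota}.\tag{10}$$

Apply (10) to $f=|A\cap B|\,1_{|A|\le6\sqrt K}$, noting that $\mathbb E\{f\}\le Kp^2=1$. A binomial variable exceeds $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. The event $|A|>6\sqrt K$ thus contributes at most $K2^{-6\sqrt K}\le1/K$ to $\mathbb E'\{|A\cap B|\}$. Hence

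$$\mathbb E'\{|A\cap B|\}\le(1+\sqrt{6\eta})^2+\frac1K\le1+11\sqrt\eta+\frac1K.$$

Define $u_c=\Pr[c\in A\mid T]/p$ and $v_c=\Pr[c\in B\mid T]/p$. Each has mean 1, so

$$\sum_c\mathbb E\{(u_c-1)(v_c-1)\}=K\big(\mathbb E'\{|A\cap B|\}-1\big)\le11K\sqrt\eta+1.\tag{11}$$

Let $g(u)=(\sqrt u-1)^2$. The coordinates of $A$ are independent. Using the Hellinger bound again,

$$I(A;T)\ge\sum_cI(1_{c\in A};T)\ge p\sum_c\mathbb E\{g(u_c)\}.$$

The same holds for $B$, and so

$$\sum_c\mathbb E\{g(u_c)+g(v_c)\}\le J\sqrt K.\tag{12}$$

We claim that for all $u,v\ge0$,

$$(u-1)(v-1)+3g(u)+3g(v)\ge\max[0,\,uv-3].\tag{13}$$

The bound $uv-3$ follows from $u\le2g(u)+2$ and $v\le2g(v)+2$. For the bound 0, it suffices by symmetry to consider $u\ge1\ge v$. Write $\sqrt u=1+\alpha$ and $\sqrt v=1-\beta$, with $\alpha\ge0$ and $0\le\beta\le1$. Then

$$(u-1)(1-v)=(\alpha^2+2\alpha)\beta(2-\beta)\le\alpha^2+4\alpha\beta\le3\alpha^2+3\beta^2,$$

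which proves (13).

Sum (13) over commodities, using the bound $uv-3$ for $c^*$ and the bound 0 for all others. By (11) and (12),

$$P'[c^*\in A\cap B]=\frac{\mathbb E\{u_{c^*}v_{c^*}\}}{K}\le\frac4K+11\sqrt\eta+\frac{3J}{\sqrt K}.$$

Finally, (10) applied to the indicator of this event shows that its probability under $P$ is at most twice its probability under $P'$, plus $2\iota$. Since $2\iota\le\eta\le\sqrt\eta$, the lemma follows. □
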